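\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Exact asymptotic error and condensation of optimal two-layer ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest $L^{2}(\D)$ error with which a two-layer ReLU network with $n$
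neurons and unrestricted weights can approximate a multivariate polynomial is
shown to be asymptotic to $cn^{-2}$, and the constant $c$ is identified in
every dimension. It is obtained by minimizing an explicit cost over the ways
of writing the polynomial as a finite sum of ridge functions. The distribution
$\D$ may be any compactly supported distribution smoothed by Gaussian noise,
and the target may also be a two-layer network with smooth activations. We
also show that asymptotically optimal networks for a polynomial must condense:
in the limit, their directions are carried by a set of dimension at most
$1/2$. For a quadratic and standard Gaussian inputs, the directions converge
to an eigenbasis and the biases to $N(0,5)$. The proof lifts a network to a
solution of the wave equation.
\end{abstract}

\tableofcontents

\section{Introduction}

Most quantitative results for two-layer networks follow \citet{barron}: the
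target is written as an integral of neurons, and the integral is replaced by
$n$ samples. \citet{lee} makes this completely explicit for polynomials, with
closed-form ReLU integral representations, an optimal sampling distribution,
and $L^{2}(\D)$ errors of order $n^{-1/2}$ controlled by Fischer norms. That
paper asks which transformation of a polynomial minimizes the error, and
whether its representations describe the networks that result from minimizing
the error. Two more basic questions lie behind these. How small can the error
of a network with $n$ neurons be, and what do the best networks look like? We
answer both in the limit $n\to\infty$.

Let $e_{n}(f)$ be the smallest $L^{2}(\D)$ error, and let $\rho_{v}$ be the
density of $\ip{X}{v}$ for $X\sim\D$. We prove (Theorem~\ref{thm:main}) that
\[
\lim_{n\to\infty}n^{2}e_{n}(f)=\frac{1}{\sqrt{720}}
\left(\inf\sum_{\alpha}\int_{\R}|g_{\alpha}''(s)|^{2/5}
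\rho_{v_{\alpha}}(s)^{1/5}\,\dd s\right)^{5/2},
\]
where the infimum is over finite decompositions
$f(x)=\sum_{\alpha}g_{\alpha}(\ip{x}{v_{\alpha}})$. So it is asymptotically
optimal to choose finitely many directions and fit a spline along each. No
other arrangement of hyperplanes, and no cancellation between large weights,
improves even the constant. Moreover, every asymptotically optimal sequence of
networks for a polynomial concentrates its directions on a set of dimension at
most $1/2$ (Theorem~\ref{thm:condense}). This excludes sampling from any
integral representation whose directions have a density. For standard Gaussian
inputs the constant is equivalent, uniformly in the dimension, to an
$\ell^{2/5}$ version of Waring rank, and for quadratics we determine the
limiting distribution of the neurons (Theorem~\ref{thm:quadratic}).

The exponent $2$ is not new. Lower bounds of order $n^{-2}$ follow by
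restricting a network to lines \citep{yarotsky,safran}, and this order is
attained on bounded domains, up to logarithms, for sufficiently smooth
functions \citep{siegel}. The sharp constant is classical in one dimension
\citep{mcclure,barrow}. In several dimensions, sharp constants are known for
quantization, approximation by polytopes and adaptive meshes
\citep{zador,gruber,mirebeau}, where each degree of freedom acts in a small
cell and the problem can be solved cell by cell. A neuron instead acts along a
whole hyperplane, and the width of a network does not control the size of its
weights \citep[see, e.g.,][]{li}. We know of no earlier determination of the
constant for ReLU networks in dimension two or more. Concentration of neurons
on a few directions has been studied as an effect of small initialization
\citep{maennel} or weight decay \citep{xu}. Here it is forced by accuracy
alone.

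Our starting point is the harmonic extension of \citet{lee}, which we evaluate
at an imaginary value of the extra variable. It then becomes a solution of the
wave equation, and in this form it can be applied to a network without
amplifying the error. We show that if the neurons of the lifted network are
reweighted by a polynomial in their directions, the result is still within
$\mathcal{O}(n^{-2})$ of a smooth function, whatever the size of the weights
(Proposition~\ref{prop:limit}). The univariate inequality can therefore be
applied to each set of directions separately
(Proposition~\ref{prop:local}). As in the concentration-compactness method of
\citet{lions}, the resulting reverse H\"older inequality forces a limiting
object to be atomic. Its atoms may move with the bias, and the last step turns
them into a finite decomposition without increasing the cost
(Proposition~\ref{prop:finite}).

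\section{ReLU networks, ridge decompositions and the limiting error}

\subsection{Two-layer ReLU network}

Let $d\geq2$ and $\varsigma(s)=\max\{s,0\}$. A network with $n$ neurons is a
function
\[
f_{n}(x)=a+\sum_{i=1}^{n}c_{i}\,\varsigma\left(\ip{x}{v_{i}}-s_{i}\right),
\qquad x\in\R^{d},
\]
where $a,c_{i},s_{i}\in\R$ are arbitrary and $v_{i}$ belongs to the unit
sphere $S=S^{d-1}$. By homogeneity, nothing is lost by using unit vectors. We
call $v_{i}$ the direction and $s_{i}$ the bias of a neuron, and we write
$e_{n}(f)=\inf_{f_{n}}\|f-f_{n}\|_{L^{2}(\D)}$.

Throughout, $\D$ is the law of $X=Y+Z$, where $Y$ is a bounded random vector
and $Z$ is an independent, non-degenerate Gaussian vector. We denote by $\rho$
the density of $X$ and by $\rho_{v}$ that of $\ip{X}{v}$. We fix
\[
p=2/5,
\]
and we will often use the inequality $|a+b|^{p}\leq|a|^{p}+|b|^{p}$.

\subsection{Ridge decompositions}

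\begin{defn}[Ridge decomposition]
A ridge decomposition of $f$ is an expression
$f(x)=\sum_{\alpha}g_{\alpha}(\ip{x}{v_{\alpha}})$ with finitely many terms,
where $v_{\alpha}\neq0$ and each profile $g_{\alpha}$ is smooth, with
$g_{\alpha}''$ of at most polynomial growth. Its cost is
\[
\sum_{\alpha}\int_{\R}|g_{\alpha}''(s)|^{p}\rho_{v_{\alpha}}(s)^{1/5}\,\dd s.
\]
If $f$ has a ridge decomposition we call it a ridge sum, and we write $W(f)$
for the infimum of the cost.
\end{defn}

Polynomials are ridge sums, since they are spanned by powers of linear forms.
So are two-layer networks with the usual smooth activations. We have
$W(f+g)\leq W(f)+W(g)$ and $W(cf)=|c|^{p}W(f)$, so $W$ is continuous on every
finite-dimensional space of ridge sums. Integrating
$\|\nabla^{2}f(x)\|^{p}\leq\sum_{\alpha}|g_{\alpha}''(\ip{x}{v_{\alpha}})|^{p}$
over a ball, with unit vectors $v_\alpha$, shows that $W(f)=0$ only if $f$ is
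affine.

\begin{rem}
The cost of a term is unchanged if $v_{\alpha}$ is rescaled and $g_{\alpha}$
is adjusted to match. Hence both $W(f)$ and $e_{n}(f)$ are invariant under an
invertible affine change of variables applied to $f$ and $\D$ together. From
now on we take $Z\sim N(0,I_{d})$ and $v_{\alpha}\in S$, and we remain free to
move the origin.
\end{rem}

Since $Y$ is bounded, we have for $0<\tau<1$, uniformly in $x$, $v$ and $s$,
\begin{equation}\label{eq:tails}
\rho(x)\geq c_{\tau}e^{-\|x\|^{2}/(2\tau^{2})},\qquad
\rho_{v}(s)\leq C_{\tau}e^{-\tau^{2}s^{2}/2},\qquad
\rho_{v}(s/\tau)\leq C\rho_{v}(s).
\end{equation}
The last constant does not depend on $\tau$, because $\rho_{v}$ is monotone on
either side of a fixed bounded interval.

\subsection{The limiting error}

\begin{thm}\label{thm:main}
For every polynomial $f$, and more generally for every ridge sum,
\[
\lim_{n\to\infty}n^{2}e_{n}(f)=\frac{W(f)^{5/2}}{\sqrt{720}}.
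\]
\end{thm}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}, and the lower bound for
polynomials is Proposition~\ref{prop:lower}. Let $f$ be any ridge sum and
$\epsilon,\delta>0$. Polynomials are dense in $L^{1}(e^{-cs^{2}}\dd s)$ for
every $c>0$. By \eqref{eq:tails} and H\"older's inequality we can therefore
approximate each $g_{\alpha}''$ and obtain a polynomial $f^{0}$ with
$W(f-f^{0})\leq\epsilon$. Since
$e_{n+n'}(f^{0})\leq e_{n}(f)+e_{n'}(f-f^{0})$, taking
$n'=\lceil\delta n\rceil$ gives
\[
\frac{(W(f)-\epsilon)_{+}^{5/2}}{\sqrt{720}}\leq(1+\delta)^{2}
\left\{\liminf_{n}n^{2}e_{n}(f)+\delta^{-2}\epsilon^{5/2}\right\}.
\]
Let $\epsilon\to0$ and then $\delta\to0$.
\end{proof}

\section{Constructing networks from a ridge decomposition}

The upper bound combines the classical univariate construction
\citep{mcclure,barrow} with the fact that errors in different directions are
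asymptotically orthogonal.

\begin{prop}\label{prop:upper}
For every ridge sum, $\limsup_{n}n^{2}e_{n}(f)\leq W(f)^{5/2}/\sqrt{720}$.
\end{prop}

\begin{proof}
Fix a decomposition with cost $w$. Merging terms with parallel directions does
not increase the cost, so we assume there are none.

Suppose first that all profiles are supported in $(-R,R)$. Take smooth
positive functions $r_{\alpha}$ on $[-R,R]$ with
$\sum_{\alpha}\int r_{\alpha}<1$, and set
$\Phi_{\alpha}(s)=\int_{-R}^{s}r_{\alpha}$. Let $g_{\alpha,n}$ be the piecewise
linear interpolant of $g_{\alpha}-g_{\alpha}''/(12n^{2}r_{\alpha}^{2})$ at the
points where $n\Phi_{\alpha}$ is an integer. For large $n$, the network
$f_{n}=\sum_{\alpha}g_{\alpha,n}(\ip{\cdot}{v_{\alpha}})$ has at most $n$
neurons. Taylor's Theorem gives, uniformly,
\[
n^{2}(g_{\alpha}-g_{\alpha,n})
=\frac{g_{\alpha}''}{2r_{\alpha}^{2}}B(n\Phi_{\alpha})+o(1),
\]
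where $B$ is the $1$-periodic extension of $\theta^{2}-\theta+1/6$. Since $B$
has mean $0$, these bounded functions tend to $0$ weakly. For
$\alpha\neq\beta$ the pair $(\ip{X}{v_{\alpha}},\ip{X}{v_{\beta}})$ has a
density, which is a limit in $L^{1}$ of finite sums of products. So the cross
terms vanish in the limit, and since $B$ has mean square $1/180$,
\[
n^{4}\|f-f_{n}\|_{L^{2}(\D)}^{2}\to
\frac{1}{720}\sum_{\alpha}\int\frac{(g_{\alpha}'')^{2}\rho_{v_{\alpha}}}{r_{\alpha}^{4}}.
\]
Letting $r_{\alpha}$ approach $|g_{\alpha}''|^{p}\rho_{v_{\alpha}}^{1/5}/w$
brings the right-hand side arbitrarily close to $w^{5}/720$.

In general, write $g_{\alpha}=\zeta g_{\alpha}+(1-\zeta)g_{\alpha}$, where
$\zeta$ is a smooth cutoff equal to $1$ on $[-R,R]$ and $0$ outside
$[-R-1,R+1]$, with derivatives bounded independently of $R$. The cost of the
first terms tends to $w$ as $R\to\infty$. Fix $\delta>0$. For
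$1\leq j\leq\log_{2}(\delta n)$, interpolate $(1-\zeta)g_{\alpha}$ on
$\pm[R+j-1,R+j]$ using $\lfloor2^{-j}\delta n\rfloor$ equal cells, and extend
the interpolant by constants. This takes at most $2\delta n+2$ neurons. By
\eqref{eq:tails}, the squared error is at most
\[
C(\delta n)^{-4}\sum_{j\geq1}16^{j}e^{-(R+j)^{2}/4}+o(n^{-4}).
\]
We conclude by letting $R\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Transformations of networks}\label{sec:transform}

In Sections~\ref{sec:transform}--\ref{sec:recover} we fix a polynomial $f$ and
networks $f_{n}$, for $n$ in an infinite set of integers, such that
\begin{equation}\label{eq:E}
n^{2}\|f-f_{n}\|_{L^{2}(\D)}\to E<\infty.
\end{equation}
The aim is to prove that $W(f)^{5}\leq720E^{2}$. We pass to subsequences
without changing notation. The rescaled errors $U_{n}=n^{2}(f-f_{n})$ are
bounded in $L^{2}(\D)$, and hence in $L_{\rm loc}^{2}(\R^{d})$.

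\subsection{Lifting by wave extension}

\begin{defn}[Wave extension]
The wave extension of $f$ is the polynomial
\[
F(x,t)=2\sum_{j\geq0}\frac{t^{2j}}{(2j)!}\Delta^{j}f(x),
\qquad x\in\R^{d},\ t\in\R.
\]
\end{defn}

In terms of the harmonic extension $\mathcal{H}(f)$ of \citet{lee}, this is
$2\mathcal{H}(f)(x,it)$. It solves $\partial_{t}^{2}F=\Delta_{x}F$, is even in
$t$, and equals $2f$ at $t=0$.

To extend $f_{n}$ in the same way, write
$f_{n}=\ell_{n}+\frac{1}{2}\sum_{i\leq n}c_{i}|\ip{\cdot}{v_{i}}-s_{i}|$ with
$\ell_{n}$ affine. List each neuron with both orientations by setting
$(c_{n+i},v_{n+i},s_{n+i})=(c_{i},-v_{i},-s_{i})$. For $\chi:S\to\R$, define
the reweighted network
\[
F_{n}^{\chi}(x,t)=\frac{1}{2}\sum_{i=1}^{2n}\chi(v_{i})c_{i}
\left|\ip{x}{v_{i}}+t-s_{i}\right|.
\]
For fixed $x$ this is piecewise affine in $t$, with knots
$s_{i}-\ip{x}{v_{i}}$. The function $F_{n}=2\ell_{n}+F_{n}^{1}$ solves the wave
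equation, is even in $t$, and equals $2f_{n}$ at $t=0$.

There is a corresponding reweighting of the error. For $u\in L^{2}(\R^{d})$,
let $T^{\chi}u(\cdot,t)$ have Fourier transform
\[
\sum_{\pm}\chi\left(\pm\xi/\|\xi\|\right)e^{\pm it\|\xi\|}\hat{u}(\xi).
\]
It is real if $u$ is real, and
$\|T^{\chi}u(\cdot,t)\|_{2}\leq2\|\chi\|_{\infty}\|u\|_{2}$. Let
$\Omega_{R}=\{\|x\|<R,\ |t|<R\}$, and let $\zeta\in C_{c}^{\infty}(\R^{d})$
equal $1$ on $\{\|x\|\leq2R\}$. Waves propagate at unit speed, so
\begin{equation}\label{eq:speed}
F-F_{n}=n^{-2}T^{1}(\zeta U_{n})\qquad\text{on }\Omega_{R}.
\end{equation}

\subsection{Reweighted networks have smooth limits}

We define on $\Omega_{R}$
\begin{equation}\label{eq:P}
P_{n}^{\chi}=F_{n}^{\chi}+n^{-2}T^{\chi}(\zeta U_{n}).
\end{equation}
The next result shows that the kinks of the two terms cancel exactly when
$\chi$ is a polynomial.

\begin{prop}\label{prop:limit}
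For every polynomial $\chi$ the function $P_{n}^{\chi}$ is smooth. Along a
subsequence, for all polynomials $\chi$ and all $R\in\mathbb{N}$,
$\partial_{t}^{2}P_{n}^{\chi}$ converges locally uniformly in $\Omega_{R}$. The
limit, denoted $\mu_{x,t}(\chi)$, does not depend on $R$ and is linear in
$\chi$. It is a polynomial in $t$, and it is annihilated by a power of
$\Delta_{x}$. Moreover,
\begin{align}
\partial_{t}^{q-2}\mu_{x,t}(\chi)&=\chi(\partial_{x})F(x,t)
\quad\text{if $\chi$ is homogeneous of degree $q\geq2$},\label{eq:moments}\\
\partial_{x_{j}}\mu_{x,t}(\chi)&=\partial_{t}\mu_{x,t}(v\mapsto v^{(j)}\chi(v)),
\label{eq:transport}\\
\mu_{x,-t}(\chi(-\,\cdot))&=\mu_{x,t}(\chi),\label{eq:reflect}
\end{align}
where $v^{(j)}$ is the $j$th coordinate of $v$.
\end{prop}

\begin{proof}
Let $\chi$ be homogeneous of degree $q\geq2$. From the definitions,
$\partial_{t}^{q}F_{n}^{\chi}=\chi(\partial_{x})F_{n}$ and
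$\partial_{t}^{q}T^{\chi}u=\chi(\partial_{x})T^{1}u$ as distributions. With
\eqref{eq:speed}, this gives
\begin{equation}\label{eq:key}
\partial_{t}^{q}P_{n}^{\chi}=\chi(\partial_{x})F\qquad\text{on }\Omega_{R}.
\end{equation}
On $S$, any polynomial is a sum of two homogeneous polynomials of degree at
least $2$. So for any polynomial $\chi$ there is an $l$, independent of $n$ and
$R$, with $\partial_{t}^{2l}P_{n}^{\chi}=0$. Both terms of \eqref{eq:P} solve
the wave equation. Hence $P_{n}^{\chi}$ is also annihilated by $\Delta_{x}^{l}$
and by the elliptic operator $(\Delta_{x}+\partial_{t}^{2})^{l}$, and it is
smooth.

For almost every $x$, Lemma~\ref{lem:univariate}(2) applies to the polynomial
$P_{n}^{\chi}(x,\cdot)$ and the piecewise affine function
$F_{n}^{\chi}(x,\cdot)$. It gives
\[
\sup_{|t|<R}|\partial_{t}^{2}P_{n}^{\chi}(x,t)|
\leq C\|T^{\chi}(\zeta U_{n})(x,\cdot)\|_{L^{2}(-R,R)}.
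\]
Thus $\partial_{t}^{2}P_{n}^{\chi}$ is bounded in $L^{2}(\Omega_{R})$. Interior
elliptic estimates and a diagonal argument over monomials and $R$ give the
convergence. By \eqref{eq:P}, the limit is also the distributional limit of
$\partial_{t}^{2}F_{n}^{\chi}$. So it does not depend on $R$, and it inherits
\eqref{eq:transport} and \eqref{eq:reflect} from $F_{n}^{\chi}$. Finally,
\eqref{eq:moments} is the limit of \eqref{eq:key}.
\end{proof}

\begin{rem}
Informally, $\mu_{x,t}$ is the density of output weights on hyperplanes at
signed distance $t$ from $x$. It plays the part of the Radon-domain
representation in \citet{ongie}. Since we have no bound on
$\sum_{i}|c_{i}|$, we do not yet know that it is a measure.
\end{rem}

\section{Local error bounds}

\subsection{An inequality for each set of directions}

We need to record where the neurons and the error are. Along a subsequence,
$n^{-1}\sum_{i\leq2n}\delta_{(v_{i},s_{i})}$ converges vaguely to a measure
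$\nu$ on $S\times\R$ with mass at most $2$. We may also assume that $U_{n}$
converges weakly in $L^{2}(\D)$ to some $U$, and that $U_{n}-U$ has an
H-measure $\lambda$ on $\R^{d}\times S$ (see Appendix~\ref{sec:energy}). It
describes the squared error by position and direction of oscillation, and
\begin{equation}\label{eq:lambda}
\int\rho(y)\lambda(\dd y,\dd v)\leq
\limsup_{n}\|U_{n}-U\|_{L^{2}(\D)}^{2}\leq E^{2}.
\end{equation}
Define Radon measures $\Gamma$ and $\Lambda$ in the variables $(x,t,v)$ by
\begin{align*}
\int a\,\dd\Gamma&=\iint a(x,s-\ip{x}{v},v)\,\dd x\,\nu(\dd v,\dd s),\\
\int a\,\dd\Lambda&=2\iint a(y-tv,t,v)\,\dd t\,\lambda(\dd y,\dd v),
\end{align*}
and for $r>0$ set
\[
\Theta_{r}=144r^{4}\Lambda+\frac{4}{5r}\Gamma.
\]

\begin{prop}\label{prop:local}
The map $\chi\mapsto\mu(\chi)$ extends to a continuous linear map from $C(S)$
to $L_{\rm loc}^{p}(\R^{d+1})$. For every $r>0$, compact box $Q$ and smooth
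$\chi$ with $|\chi|\leq1$,
\[
\int_{Q}|\mu_{x,t}(\chi)|^{p}\,\dd x\,\dd t\leq\Theta_{r}(Q\times\supp\chi).
\]
\end{prop}

\begin{proof}
Write $Q=Q'\times I\subset\Omega_{R}$. Fix a closed set $A\subset S$, a number
$\epsilon>0$ and $L\in\mathbb{N}\cup\{\infty\}$. Divide $I$ into
$\lceil\epsilon n\rceil$ equal windows. For each $x\in Q'$, keep the windows
that contain at most $L$ of the knots $s_{i}-\ip{x}{v_{i}}$, counted with
multiplicity. Cut the kept windows into cells at the knots with $v_{i}\in A$.
Let $Q_{n}\subset Q$ be the union of the cells. There are $2n$ knots, so
\begin{equation}\label{eq:discard}
|Q\setminus Q_{n}|\leq2|Q|/(\epsilon L).
\end{equation}
The number of cells, integrated over $x$ and divided by $n$, has upper limit
at most $\epsilon|Q'|+\Gamma(Q\times A)$. Define the seminorm
\[
[G]_{n}^{2}=\int_{Q'}\sum_{\text{cells }J}\ \inf_{\ell\text{ affine}}
\int_{J}|G(x,t)-\ell(t)|^{2}\,\dd t\,\dd x.
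\]
It is at most the $L^{2}(Q)$ norm, and $[G]_{n}\to0$ for each fixed
$G\in L^{2}(Q)$.

Let $\psi$ be a polynomial, and let $a$ be the infimum of
$|\partial_{t}^{2}P_{n}^{\psi}|$ on a cell $J$. The arithmetic-geometric mean
inequality gives
\[
a^{p}|J|\leq\frac{r^{4}n^{4}}{5}a^{2}|J|^{5}+\frac{4}{5rn}.
\]
By Lemma~\ref{lem:univariate}(1), $a^{2}|J|^{5}$ is at most $720$ times the
contribution of $J$ to $[P_{n}^{\psi}]_{n}^{2}$. We sum over cells and
integrate over $x$. We then use \eqref{eq:P}, the fact that
$[T^{\psi}(\zeta U)]_{n}\to0$, and Lemma~\ref{lem:energy}. This yields
\begin{multline}\label{eq:cells}
\limsup_{n}\int_{Q_{n}}|\mu(\psi)|^{p}\leq
144r^{4}\left\{\Big(\int_{Q\times S}\psi^{2}\,\dd\Lambda\Big)^{1/2}
+\limsup_{n}n^{2}[F_{n}^{\psi}]_{n}\right\}^{2}\\
+\frac{4}{5r}\left\{\epsilon|Q'|+\Gamma(Q\times A)\right\}.
\end{multline}
If $A=S$ and $L=\infty$, then $Q_{n}=Q$ and $[F_{n}^{\psi}]_{n}=0$. By
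homogeneity we obtain $\int_{Q}|\mu(\psi)|^{p}\leq C_{Q}\|\psi\|_{\infty}^{p}$,
which provides the extension to $C(S)$.

Now take $A=\supp\chi$ and $L<\infty$, so that $[F_{n}^{\chi}]_{n}=0$. Extend
$\chi$ smoothly to the closed unit ball, and choose a polynomial $\psi$ within
$\eta$ of $\chi$ in $C^{L}$. We must show that $F_{n}^{\psi-\chi}$ is
negligible, although its coefficients may be huge. Kergin interpolation
\citep{kergin,micchelli} provides, for any $L$ points in the ball, a
polynomial $\tilde{\psi}$ of degree less than $L$ that agrees with $\psi-\chi$
at these points and has coefficients at most $C_{L}\eta$. The constant does
not depend on the points. Apply this to the directions of the knots in a kept
window. On that window, $F_{n}^{\psi-\chi}$ and $F_{n}^{\tilde{\psi}}$ differ
by an affine function of $t$. Consequently,
\[
n^{2}[F_{n}^{\psi}]_{n}=n^{2}[F_{n}^{\psi-\chi}]_{n}
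\leq C_{L}\eta\sum_{|\beta|<L}n^{2}[F_{n}^{v^{\beta}}]_{n}.
\]
Each term of this sum over monomials is bounded in $n$. This follows from
\eqref{eq:P}, since $\partial_{t}^{2}P_{n}^{v^{\beta}}$ is bounded on $Q$ and
the cells have length at most $|I|/(\epsilon n)$. Letting $\eta\to0$ in
\eqref{eq:cells} therefore gives
\[
\limsup_{n}\int_{Q_{n}}|\mu(\chi)|^{p}\leq
\Theta_{r}(Q\times A)+\frac{4\epsilon|Q'|}{5r}.
\]
Let $L\to\infty$, using \eqref{eq:discard} and the integrability of
$|\mu(\chi)|^{p}$ on $Q$, and then let $\epsilon\to0$.
\end{proof}

\subsection{The limit is atomic}

We use the following consequence of \citet[Section~3]{kalton}. Let $0<p<1$,
let $\theta$ be a finite Borel measure on $S$, and let $Q$ be a box. Every
bounded linear operator $\mathcal{L}:L^{p}(\theta)\to L^{p}(Q)$ has the form
\begin{equation}\label{eq:kalton}
\mathcal{L}\chi(z)=\sum_{\alpha\geq1}u_{\alpha}(z)\chi(v_{\alpha}(z))
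\quad\text{for almost every }z,
\end{equation}
with Borel functions $u_{\alpha},v_{\alpha}$ such that
$\int_{Q}\sum_{\alpha}|u_{\alpha}|^{p}<\infty$. By merging terms, we always
arrange that the points $v_{\alpha}(z)$ with $u_{\alpha}(z)\neq0$ are distinct.

\begin{lem}\label{lem:atomic}
Let $\mathcal{L}:C(S)\to L_{\rm loc}^{p}(\R^{k})$ be linear and continuous, and
let $\Theta$ be a Radon measure on $\R^{k}\times S$. Suppose that
$\int_{Q}|\mathcal{L}\chi|^{p}\leq\Theta(Q\times\supp\chi)$ for all compact
boxes $Q$ and smooth $\chi$ with $|\chi|\leq1$. Then $\mathcal{L}$ has the form
\eqref{eq:kalton}, and
\[
M(\dd z,\dd v):=\sum_{\alpha}|u_{\alpha}(z)|^{p}\delta_{v_{\alpha}(z)}(\dd v)\,\dd z
\leq\Theta(\dd z,\dd v).
\]
\end{lem}

\begin{proof}
Split $\chi$ using smooth partitions of unity with bounded overlap and mesh
tending to $0$. This gives
$\int_{Q}|\mathcal{L}\chi|^{p}\leq C_{d}\int_{Q\times S}|\chi|^{p}\dd\Theta$,
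so Kalton's theorem applies. Write
$\sigma_{z}=\sum_{\alpha}u_{\alpha}(z)\delta_{v_{\alpha}(z)}$, which is
determined by $\mathcal{L}$ for almost every $z$. Approximating indicators
gives $\int_{Q}|\sigma_{z}(A)|^{p}\dd z\leq\Theta(Q\times A)$, first for closed
sets $A$ and then, by inner regularity of $M(Q\times\cdot)$, for Borel sets.
Sum this over finer and finer partitions of $A$. Fatou's Lemma gives
$M(Q\times A)\leq\Theta(Q\times A)$, and hence $M\leq\Theta$.
\end{proof}

By Proposition~\ref{prop:local}, we have
$\mu_{x,t}=\sum_{\alpha}u_{\alpha}(x,t)\delta_{v_{\alpha}(x,t)}$ almost
everywhere, and the associated measure satisfies $M\leq\Theta_{r}$ for all
$r>0$. We write $s=t+\ip{x}{v}$ for the bias. Then $M=m_{x}(\dd v,\dd s)\dd x$,
where the cost measure $m_{x}$ is defined by
\[
\int a\,\dd m_{x}=\int_{\R}\sum_{\alpha}|u_{\alpha}(x,t)|^{p}\,
a\big(v_{\alpha}(x,t),\,t+\ip{x}{v_{\alpha}(x,t)}\big)\,\dd t.
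\]
We also set
\[
\kappa(x,v,s)=\varphi(\ip{x}{v})\,
\frac{\rho\big(x+(s-\ip{x}{v})v\big)}{\rho_{v}(s)},
\]
where $\varphi$ is the standard normal density. For each $(v,s)$, this is a
probability density in $x$.

\begin{cor}\label{cor:global}
For every $r_{0}>0$,
\begin{equation}\label{eq:global}
\iint\kappa(x,v,s)\rho_{v}(s)^{1/5}m_{x}(\dd v,\dd s)\,\dd x
\leq288r_{0}^{4}E^{2}+\frac{4}{5r_{0}}\nu(S\times\R).
\end{equation}
Moreover, almost every $x$ is \emph{regular}, in the following sense: the
atomic formula for $\mu_{x,t}(\chi)$ holds for almost every $t$ and all
polynomials $\chi$, and $\int e^{-cs^{2}}\dd m_{x}<\infty$ for all $c>1/10$.
\end{cor}

\begin{proof}
Take densities with respect to $\Lambda+\Gamma$. The inequality
$M\leq\Theta_{r}$ then holds almost everywhere for all $r$ simultaneously, so
we may let $r=r_{0}\rho_{v}(s)^{1/5}$. Multiply by $\kappa\rho_{v}(s)^{1/5}$
and integrate. We have $\int\kappa\,\dd\Gamma=\nu(S\times\R)$ and
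\[
\int\kappa\rho_{v}(s)\,\dd\Lambda
=2\iint\varphi(\ip{y}{v}-t)\rho(y)\,\dd t\,\lambda(\dd y,\dd v)
=2\int\rho\,\dd\lambda.
\]
So \eqref{eq:global} follows from \eqref{eq:lambda}.

Now repeat the calculation with $\rho$ replaced by the density of
$N(0,\tau^{2}I_{d})$, where $\tau<1$. The right-hand side is finite by
\eqref{eq:tails}. For this density, $\kappa$ is bounded below on bounded sets
of $x$, uniformly in $(v,s)$. Hence
$\int e^{-s^{2}/(10\tau^{2})}\dd m_{x}<\infty$ for almost every $x$. Let
$\tau\uparrow1$ along a sequence.
\end{proof}

\section{Recovering a ridge decomposition}\label{sec:recover}

The main result of this section is Proposition~\ref{prop:lower}. We move the
origin to a regular point and omit $x=0$ from the notation, so that
$\mu_{t}=\sum_{\alpha}u_{\alpha}(t)\delta_{v_{\alpha}(t)}$ and $m=m_{0}$. If
the sum were finite and the $v_{\alpha}$ constant, this would be a ridge
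decomposition, with the $u_{\alpha}$ as second derivatives of the profiles.
Neither need be true, and the $u_{\alpha}$ are not known to be integrable.

Fix $c>1/10$ and write $N(a)=\int_{\R}|a(t)|^{p}e^{-ct^{2}}\dd t$, so that
$\sum_{\alpha}N(u_{\alpha})<\infty$. We use the Markov--Bernstein inequality
for a Gaussian weight, which holds for every positive exponent \citep{levin}:
if $a$ is a polynomial of degree at most $q$, then
\begin{equation}\label{eq:bernstein}
N(a')\leq(C\sqrt{q})^{p}N(a).
\end{equation}

\begin{defn}
Let $\chi\mapsto\sigma_{t}(\chi)$ be a linear map from polynomials on $S$ to
polynomials in $t$. It \emph{represents} a polynomial $G(x,t)$ if
$\partial_{t}^{q-2}\sigma_{t}(\chi)=\chi(\partial_{x})G(0,t)$ whenever $\chi$
is homogeneous of degree $q\geq2$.
\end{defn}

By \eqref{eq:moments}, $\mu$ represents $F$. On $S$, a polynomial of degree at
most $q$ is a sum of homogeneous polynomials of degrees $q$ and $q-1$. So if
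$\sigma$ represents $G$, then
\begin{equation}\label{eq:degree}
\partial_{t}^{q-2}\sigma_{t}(\chi)=0\qquad
\text{whenever }\deg\chi\leq q\text{ and }q>\max\{\deg G,2\}.
\end{equation}

\subsection{The directions vary slowly}

\begin{lem}\label{lem:slow}
For each $\alpha$, we have $h^{-2}\{v_{\alpha}(t+h)-v_{\alpha}(t)\}\to0$ as
$h\downarrow0$, in measure on bounded subsets of $\{t:u_{\alpha}(t)\neq0\}$.
\end{lem}

\begin{proof}
Fix $z\in\R^{d}$ and set $\vartheta(t)=\ip{z}{v_{\alpha}(t)}/h^{2}$. By L\'evy's
continuity theorem, it suffices to show that
$e^{i\{\vartheta(t+h)-\vartheta(t)\}}\to1$ in measure.

Let $\delta>0$ be small. The atoms of $\mu_{t}$ are distinct and summable. So,
up to a null set, $\{u_{\alpha}\neq0\}$ is a countable union of bounded sets
$A$, for each of which there is a polynomial $\psi$ with
\[
|u_{\alpha}\psi(v_{\alpha})-1|+\sum_{\beta\neq\alpha}|u_{\beta}\psi(v_{\beta})|
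<\delta\qquad\text{on }A.
\]
Fix one such set and an integer $J$. Below, $C$ does not depend on $J$ or $h$.
For $0\leq j\leq J$, let $\chi_{j}$ be a Taylor polynomial of
$\exp(i2^{j}\ip{z}{v}/h^{2})$ with degree at most $C2^{j}/h^{2}$ and error
$o(1)$ on $S$. Put $a_{j}(t)=\mu_{t}(\psi\chi_{j})$. For small $h$,
\begin{equation}\label{eq:phases}
|a_{j}-e^{i2^{j}\vartheta}|\leq2\delta\qquad\text{on }A.
\end{equation}
Also $N(a_{j})\leq C$, and $\deg a_{j}\leq C2^{J}/h^{2}$ by \eqref{eq:degree}.
Taylor's formula and \eqref{eq:bernstein} give, with $w$ complex,
\[
N\Big(\sup_{|w|\leq2h}|a_{j}(\cdot+w)|\Big)
\leq C\sum_{l\geq0}\left\{\frac{(C2^{J/2})^{l}}{l!}\right\}^{p}
\leq\exp(C2^{J/2}).
\]
Hence, for all $t\in A$ outside a set of measure $2^{-J}$, every $a_{j}$ is
bounded by $\exp(C2^{J/2})$ on the complex disc of radius $2h$ about $t$, with
a larger $C$. By Cauchy's estimate, each $a_{j}$ then has Lipschitz constant
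$\mathcal{O}(1/h)$ on $[t,t+h]$. After discarding a further set of measure
$o(1)$, we may assume that $A$ contains $t+h$ and a fraction $1-o(1)$ of
$[t,t+h]$. Then \eqref{eq:phases} implies that, on the whole of this interval,
\[
\big||a_{j}|-1\big|\leq3\delta,\qquad|a_{j+1}-a_{j}^{2}|\leq10\delta.
\]
Let $\omega_{j}$ be the increment of a continuous argument of $a_{j}$ over
$[t,t+h]$. The last display gives $|\omega_{j+1}-2\omega_{j}|\leq40\delta$.

The real polynomial $\operatorname{Re}\{\overline{a_{J}(t)}a_{J}(\cdot)\}$ is at
least $1/2$ at $t$, and its modulus is at most $2\exp(C2^{J/2})$ on the disc.
By Jensen's formula it has at most $C2^{J/2}$ zeros in $[t,t+h]$. Therefore
$|\omega_{J}|\leq C2^{J/2}$, and so $|\omega_{0}|\leq40\delta+C2^{-J/2}$. With
\eqref{eq:phases}, this gives
\[
|e^{i\{\vartheta(t+h)-\vartheta(t)\}}-1|\leq50\delta+C2^{-J/2}.
\]
Let $h\to0$ and then $J\to\infty$. Since $A$ and $\delta$ were arbitrary, the
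result follows.
\end{proof}

\subsection{Passing to finitely many directions}

A \emph{finite system} is a finite list of pairs $(a_{\beta},w_{\beta})$, with
$a_{\beta}$ a univariate polynomial and $w_{\beta}\in S$. It defines
\[
\tilde{\mu}_{t}=\sum_{\beta}a_{\beta}(t)\delta_{w_{\beta}},\qquad
\tilde{m}(\dd v,\dd s)=\sum_{\beta}\delta_{w_{\beta}}(\dd v)|a_{\beta}(s)|^{p}\dd s,
\]
and it represents $\sum_{\beta}g_{\beta}(\ip{x}{w_{\beta}}+t)$, where
$g_{\beta}''=a_{\beta}$. The reflection of $(a,w)$ is $(a(-\,\cdot),-w)$. A
system is symmetric if it is a list followed by the reflection of that list.

\begin{prop}\label{prop:finite}
There are symmetric finite systems $\tilde{\mu}^{j}$, each representing $F$,
such that $\tilde{\mu}^{j}(\chi)=\mu(\chi)$ whenever $\deg\chi\leq j$, and
$e^{-cs^{2}}\tilde{m}^{j}\to e^{-cs^{2}}m$ weakly as finite measures.
\end{prop}

We will approximate the large atoms directly and repair the remainder exactly
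by quadrature. The use of quadrature to discretize ridge representations goes
back at least to \citet{petrushev}. The repair multiplies the cost of the
remainder by a constant, which is harmless because that cost is small.

We need two standard facts. Let $\dd w$ be the uniform probability measure on
$S$, and let $Z_{l}$ be the reproducing kernel of the spherical harmonics of
degree $l$. Set $K_{q}=\sum_{l}\phi(l/q)Z_{l}$, where $\phi$ is smooth, equals
$1$ on $[0,1]$ and vanishes on $[2,\infty)$. First, for every $B>0$,
\begin{equation}\label{eq:kernel}
|K_{q}(w,v)|+q^{-1}\|\nabla_{v}K_{q}(w,v)\|
\leq C_{B}\,q^{d-1}(1+q\|w-v\|)^{-B},
\end{equation}
where the gradient is tangential \citep[Section~2.6]{dai}. Second, by
Carath\'eodory's Theorem there is a quadrature rule for $\dd w$ that is exact
in degree $4q$ and has $\mathcal{O}(q^{d-1})$ nodes $w_{\beta}$ with positive
weights $\gamma_{\beta}$. Any rotation of this rule has the same properties.

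\begin{proof}[Proof of Proposition~\ref{prop:finite}]
For a family of measures $\sigma=(\sigma_{t})$, define the subadditive quantity
\[
N_{q}(\sigma)=q^{(d-1)(1-p)}\int_{S}N\big(\sigma(K_{q}(w,\cdot))\big)\,\dd w.
\]
By \eqref{eq:kernel}, for any measurable functions $u,v,v'$ of $t$,
\begin{equation}\label{eq:Nq}
N_{q}(u\delta_{v})\leq CN(u),\qquad
N_{q}\big(u(\delta_{v}-\delta_{v'})\big)\leq CN\big(u\min\{1,q\|v-v'\|\}\big),
\end{equation}
where $C$ does not depend on $q$.

\emph{The large atoms.} Let $\epsilon>0$. By \eqref{eq:reflect}, the part of
$\mu$ with $t<0$ is the reflection of the part with $t>0$. For an integer $R$,
put
\[
\bar{u}_{\alpha}(t)=u_{\alpha}(t)\,\mathbf{1}\{\alpha\leq R,\ 0<t<R,\ |u_{\alpha}(t)|\leq R\}.
\]
Choose $R$ so that
$\sum_{\alpha}N(u_{\alpha}\mathbf{1}_{t>0}-\bar{u}_{\alpha})\leq\epsilon$.

Choose a real Schwartz function $\eta$, with compactly supported Fourier
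transform, such that
$R^{1+p}(R+1)\int|\eta-\mathbf{1}_{[0,1)}|^{p}\leq\epsilon$. Its derivatives
satisfy $\|\eta^{(l)}\|_{\infty}\leq K^{l+1}$ for some $K$. Take a grid
$t_{i}=t_{0}+ih$ with $h<1$, and let $\eta_{i}$ be the Taylor polynomial of
$\eta((t-t_{i})/h)$ at $t=0$ with degree $l-1$. The remainder is at most
$K(K|t|/h)^{l}/l!$, so its $N$-value is at most
$CK^{p}\{CK^{2}/(lh^{2})\}^{lp/2}$. This is $o(h)$ if
$l=\lceil K'/h^{2}\rceil$ for a large enough constant $K'$. We fix this $l$ and
set $q=l+1$.

Let $\mu^{0}$ be the finite system formed by the non-zero pairs
$(\bar{u}_{\alpha}(t_{i})\eta_{i},v_{\alpha}(t_{i}))$ and their reflections. Let
$\bar{u}_{\alpha}^{h}$ and $v_{\alpha}^{h}$ equal $\bar{u}_{\alpha}(t_{i})$ and
$v_{\alpha}(t_{i})$ on $[t_{i},t_{i+1})$. Then $\mu-\mu^{0}$ is the sum over
$\alpha$ of
\begin{multline}\label{eq:four}
(u_{\alpha}\mathbf{1}_{t>0}-\bar{u}_{\alpha})\delta_{v_{\alpha}}
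+(\bar{u}_{\alpha}-\bar{u}_{\alpha}^{h})\delta_{v_{\alpha}}
+\bar{u}_{\alpha}^{h}(\delta_{v_{\alpha}}-\delta_{v_{\alpha}^{h}})\\
+\sum_{i}\bar{u}_{\alpha}(t_{i})\big(\mathbf{1}_{[t_{i},t_{i+1})}-\eta_{i}\big)
\delta_{v_{\alpha}(t_{i})}
\end{multline}
and its reflection. We bound these terms using \eqref{eq:Nq}. The first and
fourth contribute at most $C\epsilon+o(1)$ as $h\to0$. For the other two,
average over $t_{0}\in[0,h)$. The second contributes $o(1)$ by continuity of
translations. The third contributes $o(1)$ by Lemma~\ref{lem:slow}, because
$q=\mathcal{O}(h^{-2})$. So for a suitable $t_{0}$,
\[
N_{q}(\mu-\mu^{0})\leq C\epsilon+o(1).
\]
Let $m^{0}$ be the cost measure of $\mu^{0}$. The same estimates show that
$e^{-cs^{2}}m^{0}$ is within $C\epsilon+o(1)$ of $e^{-cs^{2}}m$ in the bounded
Lipschitz metric.

\emph{The remainder.} For small $h$, the map $\sigma=\mu-\mu^{0}$ represents a
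polynomial $G$ of degree at most $q$. Define
\[
\mathcal{I}\chi=\sum_{\beta}\gamma_{\beta}\chi(w_{\beta})K_{q}(w_{\beta},\cdot).
\]
This has degree at most $2q$, and it equals $\int\chi(w)K_{q}(w,\cdot)\dd w$
when $\deg\chi\leq2q$. Hence $\mathcal{I}$ never increases the degree, and it
is the identity in degrees at most $q$. With \eqref{eq:degree}, it follows that
$\sigma\circ\mathcal{I}$ also represents $G$. This map is the finite system
with pairs
\[
\big(\gamma_{\beta}\,\sigma(K_{q}(w_{\beta},\cdot)),\ w_{\beta}\big).
\]
H\"older's inequality gives $\sum_{\beta}\gamma_{\beta}^{p}\leq Cq^{(d-1)(1-p)}$.
So by averaging over rotations of the rule, we can arrange that the
$N$-values of these pairs sum to at most $CN_{q}(\sigma)$.

The system $\mu^{0}+\sigma\circ\mathcal{I}$ represents $F$ and agrees with
$\mu$ in degrees at most $q$. Its reflection does too, by \eqref{eq:reflect}
and the evenness of $F$ in $t$. We may therefore replace
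$\sigma\circ\mathcal{I}$ by its average with its reflection, which at most
doubles its cost. The result is symmetric. We conclude by taking
$\epsilon\to0$, with $h$ small enough for each $\epsilon$.
\end{proof}

\subsection{The lower bound}

\begin{lem}\label{lem:centre}
For every $x\in\R^{d}$, polynomial $\chi$ and non-negative $a\in C_{c}(\R)$,
\begin{equation}\label{eq:centre}
\int a(t)|\mu_{x,t}(\chi)|^{p}\,\dd t\leq
\int a(s-\ip{x}{v})|\chi(v)|^{p}\,m(\dd v,\dd s).
\end{equation}
Moreover, $m_{x}=m$ for every regular $x$.
\end{lem}

\begin{proof}
The function $x\mapsto\mu_{x,t}(\chi)$ is polyharmonic on $\R^{d}$, so it is the
sum of its Taylor series. By \eqref{eq:transport},
\[
\mu_{x,t}(\chi)=\sum_{l\geq0}\frac{1}{l!}\,
\partial_{t}^{l}\mu_{t}\big(\chi\ip{x}{\cdot}^{l}\big).
\]
With $\tilde{\mu}^{j}$ in place of $\mu$, the same series sums to
$\sum_{\beta}a_{\beta}(t+\ip{x}{w_{\beta}})\chi(w_{\beta})$. The two series
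have the same $l$th term when $l+\deg\chi\leq j$. By \eqref{eq:degree} and
\eqref{eq:bernstein}, the $l$th term of either has $N$-value at most
$C\{(C\sqrt{l+1})^{l}/l!\}^{p}$, where $C$ may depend on $x$ and $\chi$ but not
on $j$ or $l$. This is summable, so the $N$-value of the difference of the two
sums tends to $0$ as $j\to\infty$. Subadditivity gives \eqref{eq:centre} for
the finite system, with $\tilde{m}^{j}$ on the right, and we let $j\to\infty$.

If $x$ is regular, then \eqref{eq:centre} extends to continuous $\chi$, and
Lemma~\ref{lem:atomic} with $k=1$ gives $m_{x}\leq m_{0}$. The origin was an
arbitrary regular point, so the reverse inequality also holds.
\end{proof}

\begin{prop}\label{prop:lower}
If $f$ is a polynomial and \eqref{eq:E} holds, then
\begin{equation}\label{eq:chain}
2W(f)\leq\int\rho_{v}(s)^{1/5}m(\dd v,\dd s)\leq2(720E^{2})^{1/5}.
\end{equation}
Hence $\liminf_{n}n^{2}e_{n}(f)\geq W(f)^{5/2}/\sqrt{720}$.
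\end{prop}

\begin{proof}
By Lemma~\ref{lem:centre}, the left-hand side of \eqref{eq:global} is the
integral in \eqref{eq:chain}. The second inequality follows by using
$\nu(S\times\R)\leq2$ and minimizing over $r_{0}$.

For the first, take a system $\tilde{\mu}^{j}$ from
Proposition~\ref{prop:finite}. It represents both $F$ and
$\sum_{\beta}g_{\beta}(\ip{x}{w_{\beta}}+t)$. Comparing Taylor coefficients at
$t=0$ shows that $2f-\sum_{\beta}g_{\beta}(\ip{\cdot}{w_{\beta}})$ is affine. A
pair and its reflection give the same ridge function, up to an affine term.
Keeping one of the two therefore gives a ridge decomposition of $f$, since
affine terms have no cost. Dilating it by $\tau<1$ and using
$\rho_{-v}(-s)=\rho_{v}(s)$, we obtain
\[
2W(f(\tau\,\cdot))\leq\tau^{-1/5}\int\rho_{v}(s/\tau)^{1/5}\,\tilde{m}^{j}(\dd v,\dd s).
\]
Choose $c$ with $1/10<c<1/(10\tau^{2})$. By \eqref{eq:tails}, the function
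$\rho_{v}(s/\tau)^{1/5}e^{cs^{2}}$ is bounded and continuous, so we may let
$j\to\infty$ and replace $\tilde{m}^{j}$ by $m$. Finally let $\tau\uparrow1$.
The left-hand side converges by continuity of $W$, and the right-hand side by
\eqref{eq:tails} and dominated convergence.
\end{proof}

\section{Explicit constants and the weights of optimal networks}

\subsection{Standard Gaussian inputs}

In this subsection $\D=N(0,I_{d})$. Then $\varphi^{1/5}$ is $c_{0}$ times the
density of $N(0,5)$, where $c_{0}=\sqrt{5}(2\pi)^{2/5}$. So the cost of a
decomposition is
\[
c_{0}\,\mathbb{E}\sum_{\alpha}|g_{\alpha}''(\ip{X'}{v_{\alpha}})|^{p},
\qquad X'\sim N(0,5I_{d}).
\]

\begin{cor}\label{cor:additive}
A ridge decomposition with orthonormal directions has minimal cost. For such
an $f$,
\[
\lim_{n\to\infty}n^{2}e_{n}(f)=\frac{5^{3/4}\pi}{6}
\Big(\sum_{\alpha}\mathbb{E}|g_{\alpha}''(X'_{1})|^{2/5}\Big)^{5/2}.
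\]
\end{cor}

\begin{proof}
Any decomposition gives
$\nabla^{2}f(x)=\sum_{\alpha}g_{\alpha}''(\ip{x}{v_{\alpha}})v_{\alpha}v_{\alpha}^{T}$.
By Lemma~\ref{lem:matrix}, its cost is at least
$c_{0}\mathbb{E}\operatorname{tr}|\nabla^{2}f(X')|^{p}$, with equality when the
directions are orthonormal. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
For $f(x)=\|x\|^{2}$, one of the targets in the experiments of \citet{lee},
\[
e_{n}(f)\sim\frac{5^{3/4}\pi}{3}\,\frac{d^{5/2}}{n^{2}}.
\]
The polynomial $\sqrt{d}\,x_{1}^{2}$ has the same Fischer norm, but its
limiting error is smaller by a factor of $d^{2}$.
\end{example}

For general polynomials, the relevant measure of size is a relaxation of
Waring rank. If $f_{j}$ is homogeneous of degree $j$, let
\[
\mathcal{R}(f_{j})=\inf\Big\{\sum_{\alpha}|c_{\alpha}|^{2/5}:
f_{j}=\sum_{\alpha}c_{\alpha}\ip{\cdot}{v_{\alpha}}^{j},\ v_{\alpha}\in S\Big\}.
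\]

\begin{prop}
Let $f=\sum_{j=0}^{k}f_{j}$ be the decomposition of a polynomial into
homogeneous components, with $k\geq2$. There is a constant $C_{k}$, independent
of $d$, such that
\[
C_{k}^{-1}\sum_{j=2}^{k}\mathcal{R}(f_{j})\leq W(f)\leq
C_{k}\sum_{j=2}^{k}\mathcal{R}(f_{j}).
\]
\end{prop}

\begin{proof}
The upper bound follows by using monomial profiles. For the lower bound, take a
decomposition with cost $w$. Uniqueness for the wave equation gives
$F(x,t)=\sum_{\alpha}\sum_{\pm}g_{\alpha}(\ip{x}{v_{\alpha}}\pm t)$. For
$2\leq j\leq k$, set
\[
G_{j}(x,t)=\sum_{\alpha}\left\{g_{\alpha}''(t)+(-1)^{j}g_{\alpha}''(-t)\right\}
\ip{x}{v_{\alpha}}^{j}.
\]
Then $\partial_{t}^{j-2}G_{j}(x,t)=\partial_{\theta}^{j}F(\theta x,t)|_{\theta=0}$.
So $G_{j}$ is a polynomial of degree at most $k-2$ in $t$, and
$\partial_{t}^{j-2}G_{j}(\cdot,0)=2\,j!f_{j}$. For $1\leq i\leq k-1$, choose
$t_{i}\in[2i,2i+1]$ with
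$\sum_{\alpha}\sum_{\pm}|g_{\alpha}''(\pm t_{i})|^{p}\leq C_{k}w$. Lagrange
interpolation writes $f_{j}$ as a linear combination of the
$G_{j}(\cdot,t_{i})$, with coefficients bounded in terms of $k$. Hence
$\mathcal{R}(f_{j})\leq C_{k}w$, with a larger $C_{k}$.
\end{proof}

\subsection{Condensation}

We call networks $f_{n}$ asymptotically optimal if
$\|f-f_{n}\|_{L^{2}(\D)}/e_{n}(f)\to1$. Reversing the orientation of a neuron
changes a network only by an affine function, so we describe the neurons by
the probability measure
\[
\bar{\nu}_{n}=\frac{1}{2n}\sum_{i=1}^{n}
\left(\delta_{(v_{i},s_{i})}+\delta_{(-v_{i},-s_{i})}\right).
\]
The first result holds for every $\D$ that we consider.

\begin{thm}\label{thm:condense}
Let $f$ be a polynomial that is not affine, and let $f_{n}$ be asymptotically
optimal. Then $(\bar{\nu}_{n})$ is tight. Under any of its limit points, the
direction belongs almost surely to a subset of $S^{d-1}$ whose
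$1/2$-dimensional Hausdorff measure is zero.
\end{thm}

\begin{proof}
Apply Sections~\ref{sec:transform}--\ref{sec:recover} to an arbitrary
subsequence. By Theorem~\ref{thm:main}, $720E^{2}=W(f)^{5}>0$, so equality holds
throughout \eqref{eq:chain}. It must then hold at every step in the proof of
\eqref{eq:global}, with $r_{0}=1/W(f)$, and $\nu$ must have mass $2$. The latter
gives tightness. The former gives $M=\Theta_{r}$ for
$r=\rho_{v}(s)^{1/5}/W(f)$.

Since $M\leq\Theta_{r'}$ for all $r'$, this $r$ minimizes the density of
$\Theta_{r}$ almost everywhere. Differentiating in $r$ gives
$720r^{5}\Lambda=\Gamma$, and therefore $M=\Gamma/r$. That is,
\begin{equation}\label{eq:nu}
\nu(\dd v,\dd s)=\frac{\rho_{v}(s)^{1/5}}{W(f)}\,m(\dd v,\dd s).
\end{equation}
So $\nu$ is carried by the graphs of the functions $v_{\alpha}$, and on each
graph it has a density in $t$ that vanishes where $u_{\alpha}$ does.

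Let $\epsilon>0$. Choose $R$ so that the points with $\alpha\leq R$ and
$|t|\leq R$ carry all but $\epsilon$ of the mass, and put
$\delta=\epsilon/(3R^{2})$. By Lemma~\ref{lem:slow}, for small $h$ there is a
grid $t_{i}=t_{0}+ih$ such that the balls of radius $(\delta h)^{2}$ about the
points $v_{\alpha}(t_{i})$, with $\alpha\leq R$ and $|t_i|\leq R+h$, contain the
directions of all but $2\epsilon$ of the mass. There are at most $3R^{2}/h$
such balls, so the square roots of their radii sum to at most $\epsilon$. Take
$\epsilon=2^{-j}$. The directions that are covered for infinitely many $j$ form
the required set.
\end{proof}

\begin{thm}\label{thm:quadratic}
Let $\D=N(0,I_{d})$, and let $f$ be a quadratic whose Hessian $H\neq0$ has
eigenvalues $h_{1},\ldots,h_{d}$. If $f_{n}$ is asymptotically optimal, then
every limit point of $\bar{\nu}_{n}$ has the form
\[
\sum_{i=1}^{d}\frac{|h_{i}|^{2/5}}{\sum_{j}|h_{j}|^{2/5}}\,
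{\rm Uniform}(\{-w_{i},w_{i}\})\otimes N(0,5),
\]
where $w_{1},\ldots,w_{d}$ are orthonormal and $Hw_{i}=h_{i}w_{i}$.
\end{thm}

\begin{proof}
The measure $m$ does not depend on the regular point used to define it, so we
may return to the original coordinates. Multiply \eqref{eq:centre} by a
non-negative $b\in C_{c}(\R^{d})$, integrate over $x$, and let $a$ tend to a
Dirac mass at $0$. This gives
\[
\int b(x)|\mu_{x,0}(\chi)|^{p}\,\dd x\leq\int b(x)|\chi(v)|^{p}\,\Theta(\dd x,\dd v),
\]
where $\Theta$ is obtained from $m$ by letting $x$ have Lebesgue measure on the
hyperplane $\{\ip{x}{v}=s\}$. By Lemma~\ref{lem:atomic}, $\mu_{x,0}$ is atomic
for almost every $x$, and its associated measure $M'$ satisfies $M'\leq\Theta$.

Let $\gamma$ be the density of $N(0,5I_{d})$. By \eqref{eq:nu} and
Corollary~\ref{cor:additive},
\[
\int\gamma\,\dd\Theta=2W(f)/c_{0}=2\sum_{i}|h_{i}|^{p}.
\]
By \eqref{eq:reflect} and \eqref{eq:moments}, $\mu_{x,0}$ is even in $v$ and
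$\mu_{x,0}(vv^{T})=2H$. Apply Lemma~\ref{lem:matrix} to one atom from each
antipodal pair. This gives $\int\gamma\,\dd M'\geq2\sum_{i}|h_{i}|^{p}$. Hence
$M'=\Theta$, and for almost every $x$ there is an orthonormal eigenbasis
$(w_{i}(x))$ with
\[
\mu_{x,0}=\sum_{i}h_{i}\left(\delta_{w_{i}(x)}+\delta_{-w_{i}(x)}\right).
\]
For each polynomial $\chi$, the function $x\mapsto\mu_{x,0}(\chi)$ is therefore
bounded and polyharmonic, and so is constant by Liouville's Theorem. Thus the
basis can be chosen independently of $x$. The identity $M'=\Theta$ now reads
$m=\sum_{i}|h_{i}|^{p}(\delta_{w_{i}}+\delta_{-w_{i}})\otimes\dd s$, and
\eqref{eq:nu} gives the result.
\end{proof}

\begin{rem}
For $f(x)=\|x\|^{2}$, both the target and the distribution are invariant under
rotations, but optimal networks are not. They select an orthonormal basis and
divide their neurons equally among its $d$ directions.
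\end{rem}

\section{Discussion}

For polynomials, the problem of finding the best wide two-layer ReLU network
reduces to the problem of finding the cheapest ridge decomposition. The cost is
affine invariant, so the choice of a linear transformation is absorbed into the
choice of directions. Its exponent $2/5$ is less than $1$, so spreading weight
over nearby directions is expensive. This is the cause of condensation, and it
cannot be seen from sampling bounds, which are linear in the absolute values
of the weights.

The results concern fixed $d$ and $n\to\infty$. They do not replace
dimension-free bounds such as those of \citet{lee}, which apply at widths far
too small for the limit to be relevant. They also concern minimizers of the
error, and we have not shown that gradient descent finds these.

Two questions seem natural. We do not know whether the infimum defining $W(f)$
is always attained, or whether the set in Theorem~\ref{thm:condense} can always
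be taken to be finite, as it can for a quadratic with Gaussian inputs. The
second concerns distributions with bounded support. There, non-parallel
hyperplanes can avoid meeting inside the support. We expect that curves of
directions can then be useful, and that the constant is given by a larger
variational problem.

\appendix

\section{Two elementary inequalities}

\begin{lem}\label{lem:univariate}
\begin{enumerate}
\item If $P\in C^{2}(J)$ and $|P''|\geq a$ on an interval $J$, then
$\int_{J}(P-\ell)^{2}\geq a^{2}|J|^{5}/720$ for every affine $\ell$.
\item If $P$ is a polynomial of degree at most $l$, and $g$ is piecewise affine
with at most $2n$ knots, then
$\sup_{[-R,R]}|P''|\leq C_{l,R}\,n^{2}\|P-g\|_{L^{2}(-R,R)}$.
\end{enumerate}
\end{lem}

\begin{proof}
For Part 1, rescale to $J=[0,1]$ and let $w(\theta)=\theta^{2}(1-\theta)^{2}$.
Then $\int(P-\ell)w''=\int P''w$, which has modulus at least $a/30$. Apply
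Cauchy--Schwarz with $\int(w'')^{2}=4/5$.

For Part 2, Markov's inequality for polynomials shows that $|P''|$ is at least
half its supremum on an interval of length $c_{l,R}$. Apply Part 1 to the at
most $2n+1$ pieces of $g$ in this interval, and use convexity of the fifth
power.
\end{proof}

The next inequality is a case of the subadditivity of Schatten quasi-norms
\citep{mccarthy}. We include a proof because we need the case of equality.

\begin{lem}\label{lem:matrix}
Let $H=\sum_{\alpha}u_{\alpha}v_{\alpha}v_{\alpha}^{T}$, where $v_{\alpha}\in S$,
$u_{\alpha}\neq0$ and $\sum_{\alpha}|u_{\alpha}|^{p}<\infty$. Then
$\operatorname{tr}|H|^{p}\leq\sum_{\alpha}|u_{\alpha}|^{p}$, with equality if
and only if the $v_{\alpha}$ are orthonormal.
\end{lem}

\begin{proof}
Let $B=\sum_{\alpha}|u_{\alpha}|v_{\alpha}v_{\alpha}^{T}$, and work in the range
of $B$. Since $-B\preceq H\preceq B$, we have $H=B^{1/2}KB^{1/2}$ with
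$\|K\|\leq1$. Horn's inequalities for the singular values of a product give
$\operatorname{tr}|H|^{p}\leq\operatorname{tr}B^{p}$. By Jensen's inequality and
$|u_{\alpha}|v_{\alpha}^{T}B^{-1}v_{\alpha}\leq1$,
\[
\operatorname{tr}B^{p}=\sum_{\alpha}|u_{\alpha}|v_{\alpha}^{T}B^{p-1}v_{\alpha}
\leq\sum_{\alpha}|u_{\alpha}|\left(v_{\alpha}^{T}B^{-1}v_{\alpha}\right)^{1-p}
\leq\sum_{\alpha}|u_{\alpha}|^{p}.
\]
Equality forces $Bv_{\alpha}=|u_{\alpha}|v_{\alpha}$, and hence
$\ip{v_{\alpha}}{v_{\beta}}=0$ for $\beta\neq\alpha$. The converse is
immediate.
\end{proof}

\section{Transport of the error}\label{sec:energy}

Let $V_{n}\to0$ weakly in $L_{\rm loc}^{2}(\R^{d})$. By \citet{tartar} and
\citet{gerard}, a subsequence has an H-measure. This is a non-negative Radon
measure $\lambda$ on $\R^{d}\times S$ such that, for the unitary Fourier
transform,
\[
\int\chi\left(\xi/\|\xi\|\right)\widehat{aV_{n}}(\xi)\,
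\overline{\widehat{bV_{n}}(\xi)}\,\dd\xi\to
\int a(y)\overline{b(y)}\chi(v)\,\lambda(\dd y,\dd v)
\]
for all $a,b\in C_{c}(\R^{d})$ and $\chi\in C(S)$. We take $V_{n}=U_{n}-U$. The
following lemma is a form of the propagation of H-measures along rays
\citep[see][]{francfort}.

\begin{lem}\label{lem:energy}
For real $\chi\in C(S)$ and compact $Q\subset\Omega_{R}$,
\[
\limsup_{n}\int_{Q}|T^{\chi}(\zeta V_{n})|^{2}\leq
\int_{Q\times S}\chi^{2}\,\dd\Lambda.
\]
\end{lem}

\begin{proof}
It suffices to show that
$\int a|T^{\chi}(\zeta V_{n})|^{2}\to\int a\chi^{2}\dd\Lambda$ for real
$a\in C_{c}^{\infty}(\Omega_{R})$. Let $A_{n}=\widehat{\zeta V_{n}}$. These
functions tend to $0$ weakly in $L^{2}$, and also locally uniformly, since
$\zeta$ has compact support. We have
$T^{\chi}(\zeta V_{n})=2\operatorname{Re}z_{n}$, where $z_{n}(\cdot,t)$ has
Fourier transform $\chi(\xi/\|\xi\|)e^{it\|\xi\|}A_{n}(\xi)$. So
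\[
|T^{\chi}(\zeta V_{n})|^{2}=2|z_{n}|^{2}+2\operatorname{Re}z_{n}^{2}.
\]
The integral $\int az_{n}^{2}$ is a bilinear form in $A_{n}$, with kernel
bounded by a multiple of $|\hat{a}(\xi+\xi',\|\xi\|+\|\xi'\|)|$. This kernel is
square integrable, so the form is compact and the integral tends to $0$.

For fixed $t$ and $\omega\in\R^{d}$, the integral
$\int e^{i\ip{\omega}{x}}|z_{n}(x,t)|^{2}\dd x$ equals
\[
\int e^{it(\|\xi\|-\|\xi+\omega\|)}
\chi\Big(\frac{\xi}{\|\xi\|}\Big)\chi\Big(\frac{\xi+\omega}{\|\xi+\omega\|}\Big)
A_{n}(\xi)\overline{A_{n}(\xi+\omega)}\,\dd\xi.
\]
Bounded sets of $\xi$ contribute nothing in the limit. As $\|\xi\|\to\infty$,
the multiplier is $e^{-it\ip{\omega}{v}}\chi(v)^{2}+o(1)$ with $v=\xi/\|\xi\|$.
So the limit is
\[
\int e^{i\ip{\omega}{y-tv}}\zeta(y)^{2}\chi(v)^{2}\,\lambda(\dd y,\dd v).
\]
Integrate against the Fourier transform of $a(\cdot,t)$, and then over $t$,
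using dominated convergence. The claim follows because $\zeta(y)=1$ whenever
$(y-tv,t)\in\Omega_{R}$.
\end{proof}

\end{document}
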